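\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\reals}{\mathbb{R}}

\title{A Short Stability Proof for Satisficing Feedback\\ in Nonlinear Systems with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the stability theorem of Michalska and Torres-Torriti for nilpotent control-affine systems with drift. As in that theorem, the sampling period is sufficiently small, and the satisficing problem which defines the feedback is taken to be solvable on a ball, with controls bounded linearly in the state. One growth bound and Taylor's formula then yield exponential decay on an explicit sublevel set of the Lyapunov type function, and with it uniform asymptotic stability. An example shows that the solvability condition does not follow from strong controllability.

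\medskip
\noindent\emph{Key words:} Systems with drift; Sampled feedback; Exponential stability; Systems on Lie groups.
\end{abstract}

\section{Introduction}

This note concerns the feedback stabilization of systems
\[
\Sigma:\qquad \dot x=f_0(x)+\sum_{i=1}^m f_i(x)u_i,\qquad x\in\reals^n,
\]
whose vector fields generate a nilpotent Lie algebra. Controllability does not guarantee a continuous stabilizing state feedback~\cite{BRO83}, which motivates switching controls that produce motion along Lie brackets.

Such controls were used for stabilization by Hermes~\cite{HER80} and for steering by Lafferriere and Sussmann~\cite{LAF93}. Michalska and Torres-Torriti~\cite{MT} select them by solving a \emph{satisficing problem} (SP). Over each period, the flow of $\Sigma$ must reproduce a flow of the Lie algebraic extension of $\Sigma$ which lowers a given function $V$. Their main theorem~\cite[Section~5]{MT} concerns a short period and a design constant $M$ for which SP is solvable. It states that the closed loop is uniformly asymptotically stable if the solutions of SP are bounded linearly in the state.

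The proof in~\cite{MT}, the only one known to the present author, has four parts. The decrease of $V$ is derived from a Gronwall estimate, an exit-time argument and the study of an auxiliary function. The Gronwall argument is then repeated for $\Sigma$. Stability follows by an induction with comparison functions, and convergence by a separate argument by contradiction.

The contributions of this note are the following.
\begin{itemize}
\item The theorem is proved without using any proposition of~\cite{MT}. One growth bound serves both $\Sigma$ and its extension, and needs no exit-time argument. The decrease of $V$ is read off from its second time derivative. Stability and convergence are then a single inequality.
\item Under the same hypotheses the conclusion is stronger: the decay is exponential, with an explicit rate and an explicit set of admissible initial states.
\item Solvability of SP, which enters the theorem through the choice of $M$, is shown to be a true hypothesis. Appendix~B of~\cite{MT} asserts that strong controllability always provides such an $M$; Section~\ref{sec:ex} gives a counterexample. The stability proof does not depend on that section.
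\end{itemize}

The tools are classical. Lyapunov functions which decrease only along a sequence of times are treated in~\cite{AEY99}, and the combination of a sampled estimate with an intersample bound is due, in general form, to~\cite{NES99}. The closest argument is that of Zuyev~\cite[proof of Theorem~1]{ZUY16}. He uses Taylor's formula and quadratic bounds to contract $V$ over each period, for driftless systems with trigonometric controls. The same pattern is followed here, but no series expansion of the trajectory is needed because the flows match exactly.

\section{Problem Statement and Assumptions}

\emph{\textbf{Problem.} Prove that the feedback of~\cite{MT}, recalled in Sections~\ref{sec:design} and~\ref{sec:main}, makes the origin uniformly asymptotically stable.}

\medskip
Norms are Euclidean, $B(0,R)$ is an open ball, and $\|w\|_\infty=\sup_t\|w(t)\|$. Controls are piecewise constant, with finitely many switches on bounded intervals. The standing hypotheses of~\cite{MT} are as follows.
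\begin{itemize}
\item[H1.] The fields $f_0,\dots,f_m$ are analytic, complete and linearly independent over $\reals$, and $f_0(0)=0$. Their Lie algebra $L$ is nilpotent, of dimension $r\ge n+1$.
\item[H2.] $\Sigma$ is strongly controllable: any state can be steered to any other within any prescribed positive time.
\item[H3.] $V:\reals^n\to[0,\infty)$ is of class $C^2$, $V(0)=0$, and $\|\nabla V(x)\|\ge\zeta\|x\|$ for all $x$ and some $\zeta>0$.
\end{itemize}
In~\cite{MT}, $V$ is also assumed to lie between two comparison functions. Neither that assumption nor H2 is needed in the stability proof. Note that $\nabla V(0)=0$, since the origin minimizes $V$.

\section{Basic Facts and Preliminary Estimates}

Complete $g_0=f_0,\dots,g_m=f_m$ by Lie brackets to a basis $g_0,\dots,g_{r-1}$ of $L$. The extended system is
\[
\Sigma^e:\qquad \dot x=g^w(x):=g_0(x)+\sum_{i=1}^{r-1}g_i(x)w_i,
\]
and $x^e(t,x,w)$ is its solution from $x$. A control $u$ of $\Sigma$ is identified with $w=(u,0)$, so every trajectory of $\Sigma$ is a trajectory of $\Sigma^e$.

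The definition of the feedback rests on a theorem of Palais~\cite[p.~95]{PAL57}. Since $L$ is finite dimensional and generated by complete analytic fields, there exist a connected, simply connected Lie group $H$, an analytic action $(h,x)\mapsto hx$ of $H$ on $\reals^n$, and a basis $\mu_0,\dots,\mu_{r-1}$ of right-invariant fields on $H$, such that every map $h\mapsto hx$ carries $\mu_i$ to $g_i$. Let $S(t,w)$ be the solution of $\dot S=\mu_0(S)+\sum_i w_i\mu_i(S)$ from the identity. It is a product of exponentials, so it exists for all $t\ge0$. By the chain rule,
\begin{equation}\label{eq:flow}
x^e(t,x,w)=S(t,w)\,x.
\end{equation}

\begin{prop}\label{p:growth}
Assume H1. For each $N>0$ there is a $K>0$ such that
\[
\|x^e(t,x,w)\|\le K\bigl(\|x\|+\|w\|_\infty\bigr)
\quad\text{whenever } t,\ \|x\|,\ \|w\|_\infty\in[0,N].
\]
\end{prop}

\begin{proof}
In a right-invariant Riemannian metric on $H$ the fields $\mu_i$ have constant length, so the curves $S(\cdot,w)$ on $[0,N]$ have uniformly bounded length. Such a metric is complete, hence these curves lie in one compact set. By~\eqref{eq:flow}, all the trajectories $y(t)=x^e(t,x,w)$ lie in one closed ball. On that ball $\|g^w(y)\|\le\ell(\|y\|+\|w\|)$ for some $\ell$, because $g_0(0)=0$. Gronwall's inequality, applied to $\|y(t)\|+\|w\|_\infty$, gives the claim with $K=e^{\ell N}$.
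\end{proof}

The next fact is a smooth instance of the known principle that an error bound for the gradient implies quadratic growth; compare~\cite[Theorem~3.1]{DMN14}. Its proof is the familiar perturbed minimization argument.

\begin{prop}\label{p:quad}
Assume H3 and put $a=\zeta/8$. Then $V(x)\ge a\|x\|^2$ on $\reals^n$. For each $R>0$ there is a $b>0$ such that $V(x)\le b\|x\|^2$ on $B(0,R)$.
\end{prop}

\begin{proof}
The upper bound is Taylor's formula at the origin. For the lower bound, let $y$ minimize the coercive function $V(\cdot)+\frac\zeta2\|\cdot-x\|^2$. Then $\zeta\|x-y\|=\|\nabla V(y)\|\ge\zeta\|y\|$, so $\|x-y\|\ge\frac12\|x\|$. Comparing the values at $x$ and $y$ gives $V(x)\ge\frac\zeta2\|x-y\|^2\ge a\|x\|^2$.
\end{proof}

\section{The Feedback Control Design}\label{sec:design}

Fix $R,\eta,M>0$. Following~\cite{MT}, for $x\in B(0,R)\setminus\{0\}$ let
\[
U^e(x)=\bigl\{v\in\reals^{r-1}\ \big|\ \nabla V(x)\,g^v(x)<-\eta\|x\|^2,\ \ \|v\|\le M\|x\|\bigr\}.
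\]
The strict inequality cannot hold at the origin, so set $U^e(0)=\{0\}$. Elements of $U^e(x)$ are used as constant controls. For a period $T>0$, the satisficing problem at $x$ reads:
\begin{quote}
\textbf{SP:} Find a control $\bar u:[0,T]\to\reals^m$ such that $S(T,\bar u)=S(T,v)$ for some $v\in U^e(x)$.
\end{quote}
In~\cite{MT} this equation is written in the Wei--Norman coordinates~\cite{WEI64}. These form a global chart on $H$, so the condition is the same. The switching times, which are equally spaced in~\cite{MT}, may here be arbitrary.

\begin{prop}\label{p:dec}
Assume H1 and H3. There is a $T_{max}>0$ such that, for $0<T\le T_{max}$,
\begin{equation}\label{eq:dec}
V(x^e(T,x,v))\le V(x)-\tfrac12\eta T\|x\|^2
\quad\text{for all } x\in B(0,R),\ v\in U^e(x).
\end{equation}
\end{prop}

\begin{proof}
Let $y(t)=x^e(t,x,v)$, $0\le t\le1$. All constants below are independent of $t$, $x$ and $v$. Since $\|v\|\le M\|x\|$, Proposition~\ref{p:growth} gives $y=O(\|x\|)$; in particular, $y$ and $v$ are bounded. The maps $\nabla V$ and $g_0$ are $C^1$ and vanish at the origin. Hence $\nabla V(y)$, $\dot y=g^v(y)$ and $\ddot y=Dg^v(y)\,\dot y$ are all $O(\|x\|)$, and
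\[
\frac{d^2}{dt^2}V(y)=\dot y^{\top}\nabla^2V(y)\,\dot y+\nabla V(y)\,\ddot y\le c\|x\|^2
\]
for some $c>0$. The first derivative of $V(y)$ at $t=0$ is at most $-\eta\|x\|^2$. For $T\le1$, Taylor's formula therefore gives
\[
V(y(T))\le V(x)-\eta T\|x\|^2+\tfrac12cT^2\|x\|^2 .
\]
Take $T_{max}=\min\{1,\eta/c\}$.
\end{proof}

\section{The Feedback and its Stability Analysis}\label{sec:main}

As in the analysis of~\cite{MT}, the sampling times are $t_k=t_0+kT$. Write $x_k=x(t_k)$. The feedback is
\begin{equation}\label{eq:fb}
u^c(t)=\bar u(x_k,t-t_k),\qquad t_k\le t<t_{k+1},
\end{equation}
where $\bar u(x_k,\cdot)$ is a solution of SP at $x_k$. It is defined for as long as the samples $x_k$ lie in $B(0,R)$. The state may leave this ball between samples, and no regularity of $\bar u$ in $x_k$ is required.

In~\cite{MT}, $T_{max}$ is specified by property~\eqref{eq:dec}. To cover every such choice, the theorem is stated for all periods having that property.

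\begin{thm}\label{t:main}
Assume H1 and H3. Let $T>0$ satisfy~\eqref{eq:dec}, as every $T\in(0,T_{max}]$ does, and let $M$ be such that SP is solvable at each point of $B(0,R)$. Suppose that, for some $C>0$, the solutions used in~\eqref{eq:fb} satisfy
\begin{equation}\label{eq:ub}
\|\bar u(x_k,\cdot)\|_\infty\le C\|x_k\| .
\end{equation}
Put $\lambda=\eta/(4b)$ and $\Omega_R=\{x\mid V(x)<aR^2\}$, with $a,b$ as in Proposition~\ref{p:quad}. Then there is a $\Lambda>0$, independent of $t_0$ and $x(t_0)$, such that every closed-loop trajectory starting in $B(0,R)$ satisfies
\begin{equation}\label{eq:exp}
\|x(t)\|\le\Lambda e^{-\lambda(t-t_0)}\|x(t_0)\|
\end{equation}
for as long as it is defined. If $x(t_0)\in\Omega_R$, it is defined for all $t\ge t_0$. In particular, the origin is uniformly asymptotically stable.
\end{thm}

\begin{proof}
\underline{(1) At the sampling times.} Let $x_k\in B(0,R)$. By SP and~\eqref{eq:flow}, $x_{k+1}=x^e(T,x_k,v)$ for some $v\in U^e(x_k)$. By~\eqref{eq:dec} and $V(x_k)\le b\|x_k\|^2$,
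\[
V(x_{k+1})\le(1-2\lambda T)\,V(x_k)\le e^{-2\lambda T}V(x_k).
\]
Thus samples which start in $\Omega_R$ remain there. Since $\Omega_R\subset B(0,R)$, the feedback is then defined for all time. Along any trajectory, iteration and Proposition~\ref{p:quad} give
\begin{equation}\label{eq:samples}
\|x_k\|\le\sqrt{b/a}\;e^{-\lambda kT}\|x_0\|.
\end{equation}

\noindent\underline{(2) Between the sampling times.} By~\eqref{eq:ub} and Proposition~\ref{p:growth} with $N=\max\{T,R,CR\}$,
\[
\|x(t)\|\le K(1+C)\|x_k\|,\qquad t_k\le t\le t_{k+1}.
\]
Together with~\eqref{eq:samples}, this is~\eqref{eq:exp} with $\Lambda=K(1+C)e^{\lambda T}\sqrt{b/a}$.
\end{proof}

\begin{rem}
The stability is called global in~\cite{MT}, where $R$ is chosen large enough for the initial states of interest. Theorem~\ref{t:main} covers this, because every bounded set lies in $\Omega_R$ for large $R$. In general $M$ and $T_{max}$ depend on $R$. If one feedback, defined on all of $\reals^n$, meets the hypotheses for every $R$, then~\eqref{eq:exp} holds on each bounded set of initial states, with constants depending on that set. The origin is then globally uniformly asymptotically stable in the literal sense.
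\end{rem}

\begin{rem}
The right-hand side of~\eqref{eq:ub} may be replaced by $\rho(\|x_k\|)$, where $\rho:[0,R]\to[0,\infty)$ is continuous and increasing, with $\rho(0)=0$. Step~(1) is unchanged, and step~(2) gives $\|x(t)\|\le K(\|x_k\|+\rho(\|x_k\|))$. Uniform asymptotic stability still follows from~\eqref{eq:samples}.

This matters because the hypotheses of Theorem~\ref{t:main} force the linearization $A=Df_0(0)$, $B=[f_1(0)\ \cdots\ f_m(0)]$ to be stabilizable; compare~\cite{ZAB89} for smooth feedback. Indeed, let a complex row vector $\xi$ satisfy $\xi A=\sigma\xi$ and $\xi B=0$, with $\operatorname{Re}\sigma\ge0$. For $t_0=0$ and $x_0\in\Omega_R$, the bounds~\eqref{eq:ub} and~\eqref{eq:exp} give
\[
\frac{d}{dt}\bigl(e^{-\sigma t}\xi x(t)\bigr)=O\bigl(e^{-2\lambda t}\|x_0\|^2\bigr).
\]
Integration over $[0,\infty)$ yields $\xi x_0=O(\|x_0\|^2)$, so $\xi=0$. This is the Hautus criterion for stabilizability. Systems which violate Brockett's condition therefore require a bound weaker than~\eqref{eq:ub}.
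\end{rem}

\section{Solvability of the Satisficing Problem in Two Examples}\label{sec:ex}

Let $V(x)=\frac12\|x\|^2$ and write $\partial_i=\partial/\partial x_i$.

The hypotheses of Theorem~\ref{t:main} are met by the double integrator $\dot x_1=u$, $\dot x_2=x_1$. Here $g_2=\partial_2$, and $H$ is the Heisenberg group, acting faithfully. For $M=2\eta+1$, the vector $v=-2\eta x-f_0(x)$ lies in $U^e(x)$. The control equal to $v_1+4v_2/T$ on the first half of the period and to $v_1-4v_2/T$ on the second has the same time-$T$ flow as $v$. It solves SP and satisfies~\eqref{eq:ub} with $C=M(1+4/T)$.

Adding one equation can destroy solvability while preserving strong controllability. Consider
\begin{equation}\label{eq:ex}
\dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_1^2+x_2^3 .
\end{equation}

\begin{prop}\label{p:ex}
System~\eqref{eq:ex} satisfies H1 and H2. For any $R,\eta,M>0$ and any $T>0$ satisfying~\eqref{eq:dec}, SP has no solution at $(0,0,\varepsilon)$ when $\varepsilon>0$ is small enough.
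\end{prop}

\begin{proof}
This is proved in Appendix~\ref{app}.
\end{proof}

The cubic term gives controllability through large excursions. For small motions the term $x_1^2$ dominates, which is the obstruction of Sussmann~\cite[Proposition~6.3]{SUS83}; see~\cite{BM18} for the type of estimate used. The existence argument in~\cite[Appendix~B]{MT} infers controllability on $H$ from controllability on $\reals^n$, and it is this step that fails.

\section{Conclusions}

The stability theorem of~\cite{MT} reduces to a growth bound, a second-order Taylor estimate and a geometric progression, and its hypotheses already imply exponential decay. Whether SP has suitably bounded solutions is a separate question, which strong controllability alone does not settle.

\appendix
\section{Proof of Proposition~\ref{p:ex}}\label{app}

\underline{(1) Hypothesis H1.} The fields $f_0=x_1\partial_2+(x_1^2+x_2^3)\partial_3$ and $f_1=\partial_1$ are polynomial and triangular, hence complete. Give $x_1,x_2,x_3$ the weights $1,2,7$. Both fields lower the weighted degree of a polynomial by at least one, so all brackets of length eight vanish. The fields
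\[
f_1,\qquad [f_1,f_0]=\partial_2+2x_1\partial_3,\qquad [f_1,[f_1,f_0]]=2\partial_3
\]
span $\reals^3$ at every point, as~\cite{MT} requires of the extended system. Since $f_0\ne0$ and $f_0(0)=0$, these three fields and $f_0$ are linearly independent, so $r\ge4$.

\medskip
\noindent\underline{(2) Hypothesis H2.} Fix a time $\tau>0$ and two states. Any $C^1$ piecewise quadratic function $p$ on $[0,\tau]$ is the component $x_2$ of a trajectory, with $x_1=\dot p$ and $u=\ddot p$. Choose such a $p$ with the required end values and end slopes. Let $\varphi\ge0$ be a nonzero function of the same class which vanishes near both ends. For $x_2=p+s\varphi$, the increment of $x_3$ is
\[
\int_0^\tau\bigl[(\dot p+s\dot\varphi)^2+(p+s\varphi)^3\bigr]\,dt .
\]
This is a cubic polynomial in $s$ with leading coefficient $\int_0^\tau\varphi^3\,dt>0$, so it takes every real value.

\medskip
\noindent\underline{(3) Failure of SP.} Suppose that $\bar u$ solves SP at $x=(0,0,\varepsilon)$, with $v\in U^e(x)$. Let $p(t)=x_2(t)$ along the resulting trajectory of~\eqref{eq:ex}. By~\eqref{eq:flow}, the maps $x^e(T,\cdot,\bar u)$ and $x^e(T,\cdot,v)$ coincide. Differentiating their third components with respect to the initial value of $x_2$, with both controls fixed, gives
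\[
3\int_0^Tp^2\,dt=\frac{\partial x^e_3}{\partial x_2}(T,x,v).
\]
The right-hand side is smooth in $(x,v)$. It vanishes at $(0,0)$, by the same formula applied to the zero trajectory. As $\|v\|\le M\varepsilon$, it is $O(\varepsilon)$, and hence $\int_0^T|p|\,dt=O(\sqrt\varepsilon)$, uniformly in $\bar u$. Since $p(0)=0$, also $\max p^2\le T\int_0^T\dot p^2\,dt$. For small $\varepsilon$ it follows that
\[
x_3(T)-\varepsilon=\int_0^T(\dot p^2+p^3)\,dt
\ge\Bigl(1-T\int_0^T|p|\,dt\Bigr)\int_0^T\dot p^2\,dt\ge0 .
\]
Thus $V(x^e(T,x,v))\ge V(x)$, which contradicts~\eqref{eq:dec}.\qed

\end{document}
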